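# Rare Ground States with Few Spin Components in the Large $N$ Infinite Range Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** With real Gaussian couplings, the ground state of the large $N$ infinite range spin glass on $V$ sites typically spans about $V^{2/5}$ spin components. We ask for the probability $Z_k$ that it spans a much smaller number $k$. For $k\to\infty$ with $k\le V^{2/5}/\log^2V$, we prove that $\log Z_k\sim-\frac23V/\sqrt k$. In the same range, the components in these rare samples are asymptotically equally occupied. We also find the exact exponential rate of $Z_1$, the probability that the Goemans–Williamson relaxation of a Gaussian instance is exact.

## I. Introduction

Frustration makes the spins of a large $N$ system spread into many directions. Occasionally a random sample is so weakly frustrated that a few directions suffice. This paper determines how rare such samples are.

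Let $H$ be a real symmetric $V\times V$ matrix with density proportional to $e^{-(V/4){\rm Tr}H^2}$, so that its spectrum fills $[-2,2]$. A ground state minimizes
$$\sum_{i,j}H_{ij}\,\phi_i\cdot\phi_j$$
over unit vectors $\phi_i\in\mathbb R^N$, with $N\ge V$. This is the semidefinite relaxation [1] of the Ising problem. The optimal Gram matrix is almost surely unique, because the minimum is concave in $H$ and hence differentiable almost everywhere. Let $Z_k$ be the probability that it has rank $k$. Its eigenvalues divided by $V$ are the *occupations* $q_1\ge q_2\ge\cdots$, which sum to one.

Hastings [2] introduced $Z_k$ and argued that it peaks at $k\propto V^{2/5}$; see also [3]. His calculation contains negative terms of order $V/\sqrt k$ in $\log Z_k$, which he left unevaluated. Esfandiari and Hajiaghayi [4] have proved that the rank is $(0.932\ldots+o(1))V^{2/5}$ with probability tending to one. They also found the profile of the occupations, which is far from flat.

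Less is known about atypical samples. Bhardwaj and Narayanan [5] show that restricting to $k$ components costs an energy at least of order $1/k$ per site. With the limiting energy [6] and Gaussian concentration, this gives $Z_k\le e^{-cV/k^2}$ for fixed $k$ and large $V$. Amelunxen and Bürgisser [7] have a formula for the rank distribution in a different model, in which the constraints are also Gaussian.

Our main result is the sharp lower tail, up to a logarithmic factor from the typical rank.

**Theorem 1.** *Let $k\to\infty$ with $k\le V^{2/5}/\log^2V$. Then*
$$\log Z_k\sim\log(Z_1+\cdots+Z_k)\sim-\frac23\,\frac V{\sqrt k}.$$
*Conditioned on the rank being $k$, or at most $k$, we have $\sum_{\mu\le k}|q_\mu-1/k|\to0$ in probability.*

For a single component the rate is explicit.

**Theorem 2.** *As $V\to\infty$,*
$$\frac1V\log Z_1\to\sup_{a\in\mathbb R,\ \omega>0}\ \inf_{\theta>0}\Big\{\theta\omega-a^2+\log\Big[\sqrt{\tfrac2\pi}\int_\omega^\infty e^{-\lambda^2/2+a\lambda-\theta/(\lambda-\omega)}d\lambda\Big]\Big\}.$$

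Numerically, the limit is about $-0.85$.

As in [2], we write $Z_k$ as an integral over spins and Lagrange multipliers. This is a count of stationary points [8], which uniqueness turns into a probability. The difficulty is that terms of order $Vk$ must cancel to accuracy $o(V/\sqrt k)$, even when some components are barely occupied and some multipliers are atypical.

Section II derives the integral, and section III studies its positivity constraint. Section IV proves Theorem 2 as a first example. Section V bounds the determinant in the integral. Sections VI and VII prove the two halves of Theorem 1, and section VIII discusses the result. Two appendices treat a logarithmic potential.

A word on notation. An overline is an average over sites. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants. We often use Gaussian concentration: a function of $H$ that is 1-Lipschitz for $\|\cdot\|_2$ exceeds its mean by $x$ with probability at most $e^{-Vx^2/4}$.

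## II. An Integral for $Z_k$

Let $\phi$ be a $V\times r$ matrix of rank $r$ with unit rows $\phi_i$. By semidefinite duality, it is a ground state exactly when some $\Lambda={\rm diag}(\lambda_i)$ satisfies
$$(H+\Lambda)\phi=0,\qquad H+\Lambda\succeq0.$$

Now regard $(\phi,\lambda)$ as free variables. The $r\times r$ matrix $Q=\overline{\phi_i\phi_i^T}$ has eigenvalues $q_\mu$. Put $x_i=OQ^{-1/2}\phi_i$, with $O$ orthogonal and chosen so that
$$\overline{x_ix_i^T}=1,\qquad\overline{\lambda_ix_ix_i^T}={\rm diag}(2a_1,\ldots,2a_r).$$
Let $P$ project orthogonally to the columns of $\phi$, and write $S=H+\Lambda$.

Let $T=\bigoplus_i\phi_i^\perp\subset\mathbb R^V\otimes\mathbb R^r$ be the tangent space. Let $T'\subset T$ be the orthogonal complement of the global rotations $\{\phi A:A^T=-A\}$. Write $D(S)$ and $D'(S)$ for the determinants of the quadratic form $S\otimes1$ on $T$ and $T'$.

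**Lemma 1.** *With $|\log c_{V,r}|\le Cr^2\log V$,*
$$Z_r=c_{V,r}\int d\phi\,d\lambda\;\varpi(Q)\,\mathcal G\;\mathbb E\big[D'(PSP);\ PSP\succeq0\big],\tag1$$
*where $d\phi$ is surface measure on the product of spheres and*
$$\varpi(Q)=\prod_{\mu<\mu'}\frac{\sqrt{q_\mu q_{\mu'}}}{q_\mu+q_{\mu'}},\qquad\mathcal G=\det(2\pi Q)^{-V/2}\exp\Big(-\frac12\sum_i\lambda_i^2|x_i|^2+V\sum_\mu a_\mu^2\Big).$$
*A further condition on the sample is imposed by applying it to $PSP-\Lambda$.*

*Proof.* Apply the Kac–Rice formula to $\frac12{\rm Tr}\,\phi^TH\phi$ on configurations modulo $O(r)$. An orbit has volume ${\rm vol}\,O(r)\prod_{\mu<\mu'}[V(q_\mu+q_{\mu'})]^{1/2}$.

The Gaussian vector $H\phi$ ranges over $\{\xi:\phi^T\xi\text{ symmetric}\}$. This space is the orthogonal sum of $T'$ and $\{\Lambda\phi\}$, and $\lambda\mapsto\Lambda\phi$ is an isometry. The principal variances of $H\phi$ are $q_\mu$ (each $V-r$ times), $2q_\mu$, and $q_\mu+q_{\mu'}$ for $\mu<\mu'$. With $U=\phi(VQ)^{-1/2}$, the exponent of its density is $-\frac V2\|HU\|_2^2+\frac V4\|U^THU\|_2^2$.

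Evaluating this density at $H\phi=-\Lambda\phi$ and dividing by the orbit volume gives $c_{V,r}\varpi\mathcal G$. Under this conditioning $H+\Lambda=PSP$, the Hessian is $PSP\otimes1$, and the law of $PHP$ is unchanged. ∎

Following [2], we call $\mathcal G$ the lower sector and the expectation the upper sector.

## III. The Cost of Positivity

Define $K=K(\phi,\lambda)$ by $e^{-K}=\mathbb P(PSP\succeq0)$. Let $\nu$ be the empirical distribution of the $\lambda_i$.

We first give a sufficient condition for positivity. If all $\lambda_i>\omega$, the Sudakov–Fernique comparison of $u^THu$ with $2z\cdot u/\sqrt V$ on the unit sphere, with $z$ standard Gaussian, gives
$$\mathbb E\lambda_{\min}(S)\ge\omega-\overline{(\lambda_i-\omega)^{-1}}.\tag2$$
The next lemma supplies an approximate converse.

**Lemma 2.** *Let $\ell_i$ be the $V-r$ largest multipliers, and take $\eta>0$ and $\Delta_i\ge0$. Let $\tilde S={\rm diag}(\ell_i+\Delta_i)+\tilde H$, where $\tilde H$ is a principal block of $H$ of size $V-r$. Condition on $\tilde S\succeq0$, and put*
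$$G=(\tilde S+\eta)^{-1},\qquad g_i=\mathbb EG_{ii},\qquad m=\frac1V\sum_ig_i.$$
*Then there are $\delta_i,\delta_i'\ge0$ with*
$$(\ell_i+\Delta_i+\eta-m)g_i\ge1-\delta_i-\delta_i',\qquad\frac1V\sum_i\Delta_i\delta_i\le\frac{2K}{V^2\eta},\qquad\frac1V\sum_i\delta_i'\le\frac{2m}{V^2\eta^3}.\tag3$$

*Proof.* Let $\psi(L)=\log\mathbb P(L+\tilde H\succeq0)$ for diagonal $L$. It is increasing, and it is concave by Prékopa's theorem. Interlacing for the compression of $\Lambda$, together with rotation invariance, gives $\psi(\ell)\ge-K$.

At $L=\ell+\Delta$ we have $\partial_i\psi=V\pi_i/2$, where $\pi_i=\mathbb E\tilde H_{ii}\ge0$. Concavity and $\psi\le0$ give $\frac V2\sum\pi_i\Delta_i\le K$. Set $\delta_i=\pi_i/\eta$.

Integrate by parts against the symmetric part of the matrix field $e_ie_i^T(1-\eta G)$. There is no boundary term, since $1-\eta G$ annihilates the kernel of $\tilde S$. The divergence is $\frac\eta2[G_{ii}{\rm Tr}G+(G^2)_{ii}]$. We obtain the loop equation
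$$(L_{ii}+\eta-m)g_i=1-\delta_i+\tfrac1V\mathbb E(G^2)_{ii}+{\rm Cov}\big(G_{ii},\tfrac1V{\rm Tr}G\big).$$

Let $\delta_i'$ be the absolute value of the covariance. Conditioning on a convex set preserves the Gaussian Poincaré inequality. For any choice of signs, therefore,
$${\rm Var}\Big(\frac1V\sum_i\pm G_{ii}\Big)\le\frac2{V^3}\mathbb E{\rm Tr}G^4\le\frac{2m}{V^2\eta^3}.$$
Cauchy–Schwarz finishes the proof. ∎

Call $\nu$ *$(\sigma,\delta)$-admissible at $\omega$* if some measure $\nu'\le\nu$ of mass at least $1-\delta$ is supported in $(\omega,\infty)$ and satisfies $\int(\lambda-\omega)^{-1}d\nu'\le\omega+\sigma$. Lowering $\omega$ to the smallest value allowed by this inequality, we may assume
$$\int\frac{d\nu'}{\lambda-\omega}=\omega+\sigma,\qquad\int\frac{d\nu'}{(\lambda-\omega)^2}\le1,\qquad0\le\omega+\sigma\le1.\tag4$$

In Lemma 2, take $\Delta_i=\eta$ and give $\ell_i$ the weight $(1-\delta_i-\delta_i')_+/V$. Since $m\le1/\eta$, we find that for every $\eta>0$ the measure $\nu$ is admissible with
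$$\sigma=2\eta,\qquad\delta=\frac rV+\frac{2K}{V^2\eta^2}+\frac2{V^2\eta^4}.\tag5$$

## IV. A One Component Example

We prove Theorem 2. For $r=1$ there is no determinant, and all $2^V$ configurations contribute equally:
$$Z_1=V^{O(1)}(2/\pi)^{V/2}\int d\lambda\,\exp\Big(-\frac12\sum_i\lambda_i^2+\frac V4\bar\lambda^2-K\Big).$$

For the lower bound, fix $a$ and $0<\sigma<\omega$. Restrict to $\lambda_i>\omega$ and $\overline{(\lambda_i-\omega)^{-1}}\le\omega-\sigma$. By (2) and concentration, $K=o(1)$ on this set. Use $\bar\lambda^2/4\ge a\bar\lambda-a^2$ and Cramér's theorem, then let $\sigma\to0$. This gives the stated expression at $(a,\omega)$.

For the upper bound, the regions $\overline{\lambda^2}>C$ and $K>V^{3/2}$ are negligible if $C$ is large. Elsewhere, (5) with a fixed small $\eta$ has $\delta\to0$. Round $\bar\lambda/2$ and $\omega$ down to multiples of $\eta$, calling the results $a$ and $\omega$. They lie in a fixed compact set, and
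$$\bar\lambda^2/4\le a\bar\lambda-a^2+\eta^2,\qquad\overline{1/\max(\lambda_i-\omega,\eta)}\le\omega+4\eta.$$
By Chernoff's bound, $\limsup V^{-1}\log Z_1$ is at most the supremum over that compact set of
$$\inf_{\theta>0}\Big\{\theta(\omega+4\eta)-a^2+\eta^2+\log\Big[\sqrt{\tfrac2\pi}\int_{\mathbb R}e^{-\lambda^2/2+a\lambda-\theta/\max(\lambda-\omega,\eta)}d\lambda\Big]\Big\}.$$
These functions are upper semicontinuous and decrease as $\eta\downarrow0$, so their suprema converge to the supremum of their limit. The limit is the stated expression for $\omega>0$, and it is $-\infty$ otherwise. ∎

## V. A Grassmann Bound on the Determinant

For a finitely supported measure $\nu$ of mass at most one, define
$$\Phi_\nu(a,t)=\frac12\int\log\big[(\lambda-a)^2+t\big]d\nu+\frac{a^2-t}2,\qquad F_\nu(a)=\max_{t\ge0}\Phi_\nu(a,t).$$
The maximizer $t_\nu(a)\in[0,1]$ is the least $t\ge0$ with $\int[(\lambda-a)^2+t]^{-1}d\nu\le1$. We omit the subscript for the empirical measure. The following is proved in appendix A.

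**Lemma 3.**

*(a) $F_\nu$ is convex and attains its minimum $F_\nu^{\min}$ in $[-1,1]$.*

*(b) Let $\nu'\le\nu$ be supported in $[-V,V]$, with masses differing by at most $\delta$, where $\delta\ge1/V$. For $|a|\le2$,*
$$F_{\nu'}(a)-C\delta\log V\le\Phi_\nu\big(a,t_{\nu'}(a)+1/V\big)\le F_\nu(a)\le F_{\nu'}(a)+C\delta\log V.$$

*(c) If $\nu'$ satisfies (4) with $\sigma>0$, and $t=t_{\nu'}(a)\ge4\sigma^{2/3}$, then $F_{\nu'}(a)-F_{\nu'}^{\min}\ge t^{5/2}/12$.*

*(d) If $\nu'$ satisfies (4) with $\sigma>0$, and $d=\max(u,1-\omega)$ with $u>0$, then $F_{\nu'}(1-d)-F_{\nu'}^{\min}\le u^3/3+\sigma d$.*

The next bound adapts the duality for characteristic polynomials of Brézin and Hikami [9].

**Lemma 4.** *Let $\Omega$ be a symmetric $r\times r$ matrix with eigenvalues $\Omega_\mu$, and let $t_0>0$. At each site take $w_i=t_0^{-1/2}$. Where $\lambda_i\succ\Omega$, one may instead take $w_i=\phi_i^T(\lambda_i-\Omega)^{-1}\phi_i$. Then*
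$$\big(\mathbb ED(S)^2\big)^{1/2}\le V^{Cr^2}\exp\Big(V\sum_\mu\big[F(\Omega_\mu)+t_0/2\big]\Big)\prod_iw_i.$$
*Also, a principal block $S_J$ satisfies $(\mathbb E\det S_J^2)^{1/2}\le V^C\exp(VF^{\min}_{\nu_J})$, where $\nu_J$ is the part of $\nu$ coming from the sites in $J$.*

*Proof.* Take Grassmann vectors $\psi_i\in\phi_i^\perp\otimes\mathbb R^4$. Let $\mathcal J$ be the identity on $\mathbb R^r$ tensored with the standard symplectic matrix on $\mathbb R^4$. Up to a fixed sign,
$$D(S)^2=\int d\psi\,\exp\Big(\frac12\sum_{i,j}S_{ij}\psi_i^T\mathcal J\psi_j\Big).$$
Averaging over $H$ produces $\exp(-\frac1{4V}\langle R,\mathcal JR\mathcal J^T\rangle)$, where $R=\sum_i\psi_i\psi_i^T$.

Let $A$ be a real antisymmetric $4r\times4r$ matrix with density proportional to $e^{-V\|A\|_2^2/4}$. Split it into the parts $A_+$ and $A_-$ that commute and anticommute with $\mathcal J$. Gaussian decoupling gives
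$$\mathbb ED(S)^2=\pm\,\mathbb E_A\prod_i{\rm Pf}\big(\lambda_i\mathcal J+\mathrm iA_++A_-\big)\big|_{\phi_i^\perp\otimes\mathbb R^4}.$$

Shift the contour of $A_+$ by $\mathrm i\Omega\mathcal J$. This multiplies the modulus of the density by $e^{V{\rm Tr}\Omega^2}$. The squared modulus of the $i$th Pfaffian becomes $|\det M_\perp|$, where $M_\perp$ is the compression to $\phi_i^\perp\otimes\mathbb C^4$ of
$$M=\lambda_i-\Omega+\mathrm iY,\qquad Y=\mathcal J^T(A_+-\mathrm iA_-).$$
Here $Y$ is Hermitian and $\|Y\|_2=\|A\|_2$.

Work in the eigenbasis of $\Omega$, each eigenvalue now repeated four times, and put $t_\alpha=(Y^2)_{\alpha\alpha}$. The diagonal entries of $M^*M$ are $(\lambda_i-\Omega_\alpha)^2+t_\alpha$. Hence Hadamard's inequality gives the second step in
$$|\det M_\perp|\le w_i^4\det(M^*M+t_0)^{1/2}\le w_i^4\prod_\alpha\big[(\lambda_i-\Omega_\alpha)^2+t_\alpha+t_0\big]^{1/2}.$$
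For the first choice of $w_i$, the first step holds because $|\det M_\perp|$ is at most the product of the $4r-4$ largest singular values of $M$. For the second choice, use Jacobi's identity: the block of $M^{-1}$ on $\phi_i\otimes\mathbb C^4$ has norm at most $w_i$.

Apart from its normalization, the integrand is thus at most
$$\prod_iw_i^2\,\exp\Big(\frac V2\sum_\alpha\big[\Phi(\Omega_\alpha,t_\alpha+t_0)+t_0/2\big]\Big).$$
Since $\Phi(a,t)\le F(a)-(t-2)_+/4$, the integration over $A$ costs at most $V^{Cr^2}$. The last assertion is the same calculation with $r=1$ and no compression. ∎

To apply this in (1), we need the following comparison, valid for $\|\Lambda\|\le V$:
$$\mathbb E\big[D'(PSP);\ 0\preceq PSP\preceq V\big]\le V^{Cr^2}\,q_r\,e^{-K/2}\big(\mathbb ED(S)^2\big)^{1/2}.\tag6$$

To prove it, put $S_1=PSP+1-P$. Global rotations are eigenvectors of $S_1\otimes1$ with eigenvalue one, so $D'(PSP)\le D'(S_1)=D(S_1)$.

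If $Vq_r\le1/4$, diagonalize $Q$ and consider the vector $\xi\in T'$ with $\xi_i=\phi_{ir}(e_r-\phi_{ir}\phi_i)$. It has $\|P\xi\|_2^2\le(Vq_r)^2$ and $\|(1-P)\xi\|_2^2\ge Vq_r/2$. Comparing the two forms on $\xi$ gives $D'(PSP)\le V^Cq_rD(S_1)$. This bound is immediate when $Vq_r>1/4$.

With $PHP$ fixed, $D(S)$ is a polynomial of degree at most $2r^2$ in at most $Vr$ standard Gaussians. The number $D(S_1)$ is its value at a point of norm at most $V^C$. Expansion in Hermite polynomials therefore gives $D(S_1)^2\le V^{Cr^2}\mathbb E[D(S)^2\mid PHP]$. Cauchy–Schwarz yields (6).

## VI. Upper Bound on the Probability

Let $k$ be as in Theorem 1, so that $k^{5/2}\le V/\log^5V$, and let $r\le k$. Fix a small $\epsilon>0$. All $o(\cdot)$ terms are uniform in $r$ and in the configuration, with $\epsilon$ fixed. Put
$$s=\sum_\mu q_\mu^{3/2}\ge k^{-1/2},\qquad\gamma=k^{-1/12}s,\qquad p_\mu=(OQO^T)_{\mu\mu}.$$
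Then $\sum p_\mu=1$, $\sum p_\mu^{3/2}\le s$ and $\bar\lambda=2\sum p_\mu a_\mu$.

We first control the multipliers, then bound each sector, and finally integrate.

### A. Fluctuations of the Multipliers

For $\mu\le k$, let $\zeta_\mu\ge0$ be the excess over 2 of the $\mu$th singular value of the coupling matrix. The Euclidean norm $|\zeta|$ is 1-Lipschitz and has mean at most $C\sqrt{k/V}$. Discarding samples of probability $e^{-V/\sqrt k}$, we may assume $|\zeta|\le Ck^{-1/4}$. The coupling matrix then has norm at most 3, so $-3\le\lambda_i\le3\sqrt V$, $|a_\mu|\le3/2$, and (6) applies.

At a ground state, $\overline{\lambda^2}=\|H\phi\|_2^2/V$, and the $2a_\mu$ are the eigenvalues of a compression of $-H$. Since $|p|\le|q|\le s^{2/3}$ and $s^{2/3}k^{-1/4}\le\gamma$, we may restrict (1) to
$$\overline{\lambda^2}\le4+C\gamma,\qquad\sum_\mu p_\mu(a_\mu-1)_+\le C\gamma,\qquad a_\mu\le1+Ck^{-1/4}.$$

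Until subsection D, assume $K\le V\log^2V$. Apply (5) with $\eta_0=k^{-3/4}(\log k)^{-7/4}$, obtaining a measure $\nu_0$ and parameters $\sigma_0,\delta_0,\omega$. Substitution gives
$$\sigma_0,\delta_0\le k^{-3/4},\qquad Vk\,\delta_0\log V=o(K+Vs).\tag7$$
By (4) and Cauchy–Schwarz, $(1-\delta_0)^2\le(\omega+\sigma_0)(\bar\lambda-\omega+4\delta_0)$. Thus $\bar\lambda\ge2-C\gamma$, and consequently
$$\overline{(\lambda-2)^2}+|\bar\lambda-2|+\sum_\mu p_\mu|a_\mu-1|\le C\gamma.\tag8$$
Call a site *good* if $|\lambda_i-2|\le1/2$, and *bad* otherwise.

### B. Lower Sector

Set $t_\mu=t_{\nu_0}(a_\mu)+1/V$. These numbers are small. Indeed, if $t=t_{\nu_0}(a_\mu)>0$, split its defining integral at $\lambda=2-\vartheta$, where $\vartheta=k^{-1/48}$. By (8),
$$1\le(1-4\vartheta+t)^{-1}+C\vartheta^2/t,$$
so $t_\mu\le C\vartheta$.

Put $h_\mu(\lambda)^2=(\lambda-a_\mu)^2+t_\mu$. Let $\rho(\cdot,\lambda)$ be the centered Gaussian density on $\mathbb R^r$ with covariance
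$$\Gamma_\lambda=Q^{1/2}O^T{\rm diag}\big(h_\mu(\lambda)^{-2}\big)OQ^{1/2}.$$
Expanding the squares gives the identity
$$\mathcal G=\exp\Big(-V\sum_\mu\Phi(a_\mu,t_\mu)\Big)\prod_i\rho(\phi_i,\lambda_i),\tag9$$
which holds for any positive $t_\mu$.

Let $\rho(\lambda)$ be the integral of $\rho(\cdot,\lambda)$ over the unit sphere. Differentiating the Gaussian measure of a ball in its radius shows that $\rho(\lambda)\le r$. We claim that
$$\int_{3/2}^{5/2}\rho(\lambda)\,d\lambda\le1+C\beta\log k,\qquad\beta=\sum_\mu p_\mu\big(|a_\mu-1|+t_\mu\big).\tag{10}$$

Write $y=\lambda-1$. On this interval $h_\mu'/h_\mu\in[c,C]$, and
$$|h_\mu'/h_\mu-1/y|+|y^2h_\mu^{-2}-1|\le C\big(|a_\mu-1|+t_\mu\big).$$
Let $v_j(\lambda)$ be the ordered eigenvalues of $\Gamma_\lambda$, and let $\kappa_j=-v_j'/(2v_j)$. First order perturbation theory expresses each $\kappa_j$ as a weighted mean of the $h'_\mu/h_\mu$. Also, $y^2\Gamma_\lambda$ is bounded above by $Q$ plus a positive semidefinite matrix of trace $C\beta$. These two facts give
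$$\kappa_j\in[c,C],\qquad\sum_jv_j|\kappa_j-1/y|\le C\beta,\qquad\sum_j(y^2v_j-q_j)_+\le C\beta.$$

For a unit vector $\varphi$, written in the eigenbasis of $\Gamma_\lambda$, put $z_j=\varphi_j/\sqrt{v_j(\lambda)}$. The map $(\varphi,\lambda)\mapsto z$ is injective, since the $v_j$ decrease. Its Jacobian is $(\prod v_j^{-1/2})\sum\kappa_j\varphi_j^2$. So the integral in (10) is the standard Gaussian integral, over the image of this map, of
$$\frac1{\sum_j\kappa_j\varphi_j^2}\le y+C\beta\max_jz_j^2\le\frac{1+\sum_jq_jz_j^2}2+C\beta\max_jz_j^2.$$
The last step uses $y^2=\sum y^2v_jz_j^2$. Taking the expectation proves (10).

It follows that
$$\hat\rho(\varphi,\lambda)=\rho(\varphi,\lambda)\,k^{-12(\lambda-2)^2}/\mathcal N,\qquad\mathcal N=1+C\beta\log k+Ck^{-2},$$
has mass at most one on the product of the unit sphere and $\mathbb R$. By (8), replacing $\rho$ by $\hat\rho$ in (9) costs $o(s)+C\log k\sum p_\mu t_\mu$ per site in the exponent.

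The terms with $t_\mu\le5\sigma_0^{2/3}$ contribute $o(s)$ to this cost. For every other term, Lemma 3(b,c) supplies a gain $ct_\mu^{5/2}$ in $\Phi(a_\mu,t_\mu)$, and
$$Cp_\mu t_\mu\log k-ct_\mu^{5/2}\le C\min\big\{(p_\mu\log k)^{5/3},\ p_\mu\vartheta\log k\big\}=o(p_\mu^{3/2}).$$
The last estimate is the geometric mean with weights $3/4$ and $1/4$. Using (7) for the errors in Lemma 3(b), we conclude that
$$\mathcal G\le\exp\big(-VrF^{\min}+o(K+Vs)\big)\prod_i\hat\rho(\phi_i,\lambda_i).\tag{11}$$

### C. Upper Sector

In Lemma 4 take $t_0=k^{-2}$, and take $\Omega={\rm diag}(1-d_\mu)$ in the eigenbasis of $Q$, with $d_\mu\in[0,2]$. Use the second choice of $w_i$ on good sites and $w_i=k$ on bad sites. Expanding $\log w_i\le w_i-1$ on the good sites, we obtain at every site
$$\log w_i\le-\sum_\mu\phi_{i\mu}^2\Big[\frac{d_\mu}{1+d_\mu}+\frac{\lambda_i-2}{(1+d_\mu)^2}\Big]+C(\lambda_i-2)^2\log k.$$
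Moreover, $\sum_\mu\big|\overline{(\lambda_i-2)\phi_{i\mu}^2}\big|\le2\sum_\mu p_\mu|a_\mu-1|$. Hence (8) gives
$$\big(\mathbb ED(S)^2\big)^{1/2}\le\exp\Big(V\sum_\mu\Big[F(1-d_\mu)-\frac{q_\mu d_\mu}{1+d_\mu}\Big]+o(Vs)\Big).\tag{12}$$

The following lemma, proved in appendix B, tells us how to choose $d_\mu$.

**Lemma 5.** *Assume (8) and $K\le4Vs$, and let $k$ be large. For each $u\in[\epsilon s,1]$ there is $d\in[u,2]$ such that*
$$F(1-d)-F^{\min}\le u^3/3+C\epsilon u^2d.$$

### D. Results

Define
$$\Sigma(q)=\sum_\mu q_\mu^{3/2}\Big(\frac1{1+\sqrt{q_\mu}}-\frac13-C\epsilon\Big).$$
We claim that the restricted integrand of (1) is at most
$$V^{Ck^2}\,q_r\,\varpi(Q)\,e^{-V\Sigma(q)}\prod_i\hat\rho(\phi_i,\lambda_i).\tag{13}$$
There are three cases.

*Case $K\le4Vs$.* Multiply (6), (11) and (12). When $u=\sqrt{q_\mu}\ge\epsilon s$, take $d_\mu$ from Lemma 5. Since $d/(1+d)-C\epsilon d$ increases on $[0,2]$, this mode contributes at most $u^3/3-u^3/(1+u)+C\epsilon u^3$ per site. For the other modes, let $1-d_\mu$ minimize $F$. They contribute at most zero, and they account for at most $\epsilon s$ of $\sum q_\mu^{3/2}$.

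*Case $4Vs<K\le V\log^2V$.* Let every $1-d_\mu$ minimize $F$. The factor $e^{-K/2}$ in (6) then suffices.

*Case $K>V\log^2V$.* Take $\Omega_\mu=a_\mu$ and all $w_i=k$. Use (9) with $t_\mu=t_\nu(a_\mu)+1/V$, and take $\mathcal N=Ck$. The potentials cancel, leaving an exponent at most $-K/2+CV\log k\le-V$.

This proves (13). To integrate it, we must remove the dependence of $\hat\rho$ on the configuration. Within each case, that dependence is through $W=OQ^{-1/2}$ and the numbers $a_\mu,t_\mu$.

Divide these parameters into cells in which $\|WW_0^{-1}-1\|$ and the variations of $a_\mu,t_\mu$ are at most $V^{-20}$. Here $W_0$ belongs to a representative configuration of the cell. Since $|x_i|^2\le Vr$, $|\lambda_i|\le V$ and $t_\mu\ge1/V$, replacing the parameters by those of the representative changes $\prod\hat\rho$ by a bounded factor. The product then integrates to at most one.

Build the cells from a maximal separated set for the $GL_r$-invariant metric on positive matrices, with $V^{Cr^2}$ cells over each point. Comparing with the invariant measure $\det Q^{-(r+1)/2}dQ$, the sum of $q_r\varpi(Q)$ over the cells is at most
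$$V^{Cr^2}\int_{[0,2]^r}\min_\mu q_\mu\prod_{\mu<\mu'}\frac{|q_\mu-q_{\mu'}|}{q_\mu+q_{\mu'}}\prod_\mu\frac{dq_\mu}{q_\mu}\le V^{Cr^2}.$$
The last step uses $\min q_\mu\le\prod q_\mu^{1/r}$. Thus, for any measurable set $\mathcal A$ of occupations,
$$\mathbb P(\text{rank}\le k,\ q\in\mathcal A)\le e^{-V/\sqrt k}+V^{Ck^2}e^{-V\inf_{\mathcal A}\Sigma}.$$

Finally put $z=kq_\mu$, with $q_\mu=0$ for $r<\mu\le k$. The corresponding term of $k^{3/2}\Sigma$ is at least $\frac23z^{3/2}-C\epsilon z$ if $z\le100$, and at least $z^{3/2}/7$ otherwise. Both bounds are at least $z-\frac13+\frac13(\sqrt z-1)^2-C\epsilon z$. Summing,
$$\sqrt k\,\Sigma(q)\ge\frac23-C\epsilon+\frac13\sum_{\mu\le k}\big(\sqrt{q_\mu}-k^{-1/2}\big)^2.$$

Since $k^2\log V=o(V/\sqrt k)$, this proves the upper bound in Theorem 1. The last sum is at least $\frac14(\sum|q_\mu-1/k|)^2$. So the statement about occupations will follow once we have the matching lower bound.

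## VII. Lower Bound on the Probability

Take $r=k$, $\sigma=\epsilon/k$ and $\lambda_i=1+y_i$. Restrict (1) to the set $\mathcal Y$ defined by
$$|y_i-1|\le k^{-1/3},\qquad1-3\sigma\le\overline{1/y}\le1-\sigma.$$

Let $\chi$ be the law of $|z|/\sqrt k$, for a standard Gaussian $z\in\mathbb R^k$. A dilation by $1+O(1/k)$ makes the mean of $1/y$ equal to $1-2\sigma$, at relative entropy $O(1/k)$. Conditioning on $|y-1|\le k^{-1/3}$ changes both quantities by $O(e^{-ck^{1/3}})$. Under the resulting product law, $\mathcal Y$ has probability tending to one by Chebyshev's inequality. The entropy inequality gives
$$\chi^{\otimes V}(\mathcal Y)\ge e^{-CV/k}.\tag{14}$$

Fix $y\in\mathcal Y$. By (2) with $\omega=1$ and concentration, the event $\mathcal E=\{\sigma/2\preceq S\preceq6\}$ fails with probability smaller than any power of $V$.

### A. Averaging over the Spins

On $\mathcal E$, Jacobi's identity gives
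$$D(S)=(\det S)^k\det\big[(\phi_i\cdot\phi_j)(S^{-1})_{ij}\big].$$
This is linear in each $\phi_i\phi_i^T$. Its average over independent uniform spins is therefore unchanged if each spin is instead a uniformly chosen coordinate vector. Such configurations were used heuristically in appendix B of [2]. The same linearity underlies the mixed characteristic polynomials of [10].

For coordinate spins, $D(S)=\prod_\mu\det S_{J_\mu}$, where $J_\mu=\{i:\phi_i\ne e_\mu\}$. With probability at least $(V+1)^{-k}$, each $J_\mu$ omits at most $V/k+1$ sites. We keep only these configurations.

For a set $J$ of sites, let $f_J(x)=\Phi_{\nu_J}(x,0)$. Let $\omega_J\in[0,1]$ be the smallest solution of $\omega=V^{-1}\sum_{j\in J}(\lambda_j-\omega)^{-1}$. It increases with $J$ and minimizes $f_J$ on $(-\infty,1]$. Also $f_J(\omega_J)=F_{\nu_J}^{\min}$.

The mean $\mathcal M(J)=\mathbb E\det S_J$ obeys the monomer-dimer recursion [11]
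$$\mathcal M(J)=\lambda_i\mathcal M(J\setminus i)-\frac1V\sum_{j\in J\setminus i}\mathcal M(J\setminus\{i,j\}).$$
Induction gives $\mathcal M(J)/\mathcal M(J\setminus i)\ge\lambda_i-\omega_{J\setminus i}$. Since $f_J(\omega_J)\le f_J(\omega_{J\setminus i})$, a second induction gives $\mathcal M(J)\ge e^{Vf_J(\omega_J)}$.

By the last part of Lemma 4 and the Paley–Zygmund inequality, $\det S_J\ge\frac12e^{Vf_J(\omega_J)}$ with probability at least $V^{-C}$. On $\mathcal E$, $\log\det S_J$ equals ${\rm Tr}\log\max(S_J,\sigma/2)$, which is $2\sqrt V/\sigma$-Lipschitz. Concentration then shows that, except with probability $2V^{-2}$,
$$\log\det S_J\ge Vf_J(\omega_J)-C\sqrt{\log V}/\sigma.$$

For the sets $J_\mu$ that we kept and $0\le d\le1$, expansion in $1/y_i$ about 1 gives
$$\begin{aligned}f_{J_\mu}(1-d)-f_{J_\mu}(1)&=\frac1V\sum_{i\in J_\mu}\log\Big(1+\frac d{y_i}\Big)-d+\frac{d^2}2\\&\ge\frac{d^3}{3(1+d)}-Cd^2k^{-2/3}-\frac{(1+4\epsilon)d}k\\&\ge-\Big(\frac23+C\epsilon\Big)k^{-3/2}.\end{aligned}$$
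Put $D_0=\exp(V\sum_\mu f_{J_\mu}(1))=e^{Vk/2}\prod_iy_i^{k-1}$. A union bound over $\mu$ yields
$$\mathbb E_\phi\,\mathbb E[D(S);\mathcal E]\ge D_0\,e^{-(2/3+C\epsilon)V/\sqrt k}.\tag{15}$$

### B. Restriction to Typical Spins

Apply Lemma 4 with $\Omega=\omega_{\{1,\ldots,V\}}$ and $t_0\to0$. It gives $\mathbb E|D(S)|\le V^{Ck^2}D_0$ for every $\phi$. Hence (15) survives the removal of any set of spin configurations of probability $3e^{-V/\sqrt k}$.

Put $E=k\,\overline{(y_i^2-\overline{y^2})\phi_i\phi_i^T}$. We may then assume
$$\|kQ-1\|_2\le Ck^{-1/4},\qquad\|E\|_2\le Ck^{-7/12},\qquad\sum_i(\phi_i^TM\phi_i)^2\ge\|M\|_2^2\ \text{ for all symmetric }M.\tag{16}$$

For the first two bounds, $k\phi_i^TM\phi_i$ is centered and uniformly subexponential when ${\rm Tr}M=0$ and $\|M\|_2=1$. Bernstein's inequality and a net of size $5^{k^2}$ apply. For the third, Paley–Zygmund gives $|\phi_i^TM\phi_i|\ge c/k$ with probability at least $c$ when $\|M\|_2=1$. The sum is thus at least $cV/k^2$ except with probability $e^{-cV}$, and a net of size $k^{Ck^2}$ makes this uniform in $M$.

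Next we pass from $D$ to $D'$. Write $\xi\in T'$ as $\phi M+P\xi$. Since $QM$ is symmetric, $\|M\|_2\le\|M+M^T\|_2$. Tangency and (16) give $\|M+M^T\|_2\le2\|P\xi\|_2$, so $\|\xi\|_2\le3\sqrt V\|P\xi\|_2$. On $\mathcal E$, the form $PSP\otimes1$ is therefore at least $\sigma/(18V)$ on $T'$. It agrees with $S\otimes1$ on $\{\xi\in T:P\xi=\xi\}$, which has codimension at most $k^2$. Interlacing gives
$$D'(PSP)\ge V^{-Ck^2}D(S).$$

It remains to bound the lower sector. Completing the square,
$$-\frac12\sum_i\lambda_i^2|x_i|^2+V\sum_\mu a_\mu^2=-\frac12\sum_iy_i^2|x_i|^2-\frac{Vk}2+V\sum_\mu(a_\mu-1)^2.$$
By (16), $\overline{y^2|x|^2}-k\overline{y^2}={\rm Tr}[((kQ)^{-1}-1)E]=O(k^{-5/6})$. Also $\det(kQ)\le1$ and $\varpi(Q)\ge3^{-k^2}$. Thus
$$\varpi(Q)\,\mathcal G\,D_0\ge e^{-o(V/\sqrt k)}\prod_i(k/2\pi)^{k/2}y_i^{k-1}e^{-ky_i^2/2}.$$

Each factor on the right, times the area of the unit sphere, is the density of $\chi$. Equations (1), (14) and (15) now give $Z_k\ge e^{-(2/3+C\epsilon)V/\sqrt k}$. Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

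## VIII. Discussion and Conclusion

The constant has a simple interpretation, which we offer only as a heuristic. In a typical sample, each occupation is approximately the distance of an eigenvalue of $H$ from a common level inside the semicircle [4]. To occupy only a few modes, that level must retreat to the edge, so the $\mu$th eigenvalue must lie a distance $q_\mu$ outside. Such an outlier costs $\frac23Vq_\mu^{3/2}$, and the total cost is least when all $q_\mu=1/k$.

Theorem 1 shows that the $V/\sqrt k$ terms noticed in [2] govern the lower tail throughout the stated range, and it evaluates them. At $k\propto V^{2/5}$ they become comparable to terms of order $k^2$, which we do not control. For fixed $k\ge2$ we have not proved that $V^{-1}\log Z_k$ converges. Theorem 1 does imply that its upper and lower limits are both asymptotic to $-\frac23k^{-1/2}$ as $k$ grows.

## Appendix A: Properties of the Potential

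We prove Lemma 3. The calculation is that of Biane [12] for free convolution with a semicircle.

Write $t=t_\nu(a)$ and $R=(\lambda-a)^2+t$. The function $t$ is continuous, and it is positive on finitely many intervals. The envelope theorem gives
$$F_\nu'(a)=a-\int\frac{\lambda-a}R\,d\nu.$$
Since $\int R^{-1}d\nu\le1$, we have $|F_\nu'(a)-a|\le1$.

Where $t=0$, we have $F_\nu''=1-\int R^{-1}d\nu\ge0$. Where $t>0$, put $b=\int R^{-2}d\nu\ge1$. Differentiating $\int R^{-1}d\nu=1$ gives
$$t'=\frac2b\int\frac{\lambda-a}{R^2}\,d\nu,\qquad|t'|\le2,\qquad F_\nu''=b\Big(2t+\frac{t'^2}2\Big)\ge\frac43\big|(t^{3/2})'\big|.$$
This proves (a). For (b), the logarithm in $\Phi$ is at most $C\log V$ when $t\le2$, and at least $-\log V$ when $t\ge1/V$.

Under (4), $t_{\nu'}$ vanishes on $(-\infty,\omega]$ and $F'_{\nu'}(\omega)=-\sigma$. In (c), we have $t_{\nu'}\ge t/2$ on $[a-t/4,a]$. On that interval
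$$F'_{\nu'}\ge-\sigma+\tfrac43(t/2)^{3/2}\ge t^{3/2}/3,$$
and integration proves the claim.

For (d), convexity gives $F'_{\nu'}\ge-\sigma$ to the right of $\omega$. For $x\le\omega$, Jensen's inequality gives
$$\int\frac{d\nu'}{\lambda-x}\le\frac1{(\omega+\sigma)^{-1}+\omega-x}\le\frac1{2-\sigma-x}.$$
Hence $F'_{\nu'}(x)\ge-\sigma-(1-x)^2$ there. Integrate from $1-d$ to the minimizer, which lies in $[\omega,1]$. ∎

## Appendix B: The Potential Near the Edge

We prove Lemma 5. Apply Lemma 2 with $\eta=\epsilon u^2$. For a parameter $U\in[u,1]$, take $\Delta_i=\eta$ on good sites and $\Delta_i=\Delta:=\eta/U$ on bad sites. Since $V^{-1}\log V=o(s^5)$ and $u\ge\epsilon s$,
$$\frac{r\log V}V=o(u^3),\qquad\frac{K\log V}{V^2\eta^2}=o(u^2),\qquad\frac{\log V}{V^2\eta^3}=o(u^4),\qquad\gamma=o(u).\tag{17}$$

We first show that $m\le5/4$. If not, keep the $\Delta_i$ fixed and increase the resolvent parameter to the value $\eta'$ at which $m=5/4$. Solving (3) for $g_i$ on the good sites and summing gives
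$$5/4\ge(3/4+2\eta')^{-1}-o(1),$$
so $\eta'>1/50$. However, the conditioning event has probability at least $e^{-4V}$, while the spectral distribution of $\tilde H$ concentrates at speed $V^2$. By (8), the spectral distribution of $\tilde S$ is therefore asymptotically a semicircle centered at $2+\eta$. This gives $m\le1+o(1)$ at $\eta'$, a contradiction.

The number $m$ is positive and depends continuously on $U$. So we can choose $U$ such that $U=\max(u,1-m)$.

Let $\nu'$ give weight $1/V$ to each good $\ell_i$, and weight $(1-\delta_i-\delta_i')_+/V$ to each bad one. By (3) and (17), its missing mass $\delta$ satisfies $\delta\log V=o(u^2U)$.

Put $\omega_1=m-\eta-\Delta$. By (3), a bad site of positive weight lies above $\omega_1$ and contributes at most $g_i/V$ to $\int(\lambda-\omega_1)^{-1}d\nu'$. On a good site, $y_i=\ell_i-m\ge1/4$. Using (3), $y^{-2}\ge3-2y$ and $\Delta^2\le\eta$, we get
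$$\frac1{\ell_i-\omega_1}\le\frac1{y_i}-\frac\Delta{y_i^2}+C\Delta^2\le g_i-\Delta(3-2y_i)+C\eta+4(\delta_i+\delta_i').$$
By (8) and the choice of $U$, we have $V^{-1}\sum_{\rm good}(3-2y_i)\ge1-CU$. Summing, and using $\Delta U=\eta$ and (17),
$$\int\frac{d\nu'}{\lambda-\omega_1}\le m-\Delta+C\eta\le\omega_1+C\eta.$$

So $\nu'$ satisfies (4) with $\sigma=C\epsilon u^2\le1$ at some $\omega\le m$. Then $d=\max(u,1-\omega)$ lies in $[U,2]$. Lemma 3(d,b) gives
$$F(1-d)-F^{\min}\le u^3/3+\sigma d+o(u^2U),$$
which is the claim. ∎
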